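\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\title{Space Lower Bounds for Sketching\\ Deletion-Robust Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust summary for monotone submodular maximization must yield a good solution of size $k$ after $m$ items are removed. Summaries of $\tilde O(k+m)$ items are known, and no subset of the input can be much smaller. The argument for this does not apply to sketches, from which removed items can be subtracted.

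We show that sketching saves almost nothing. For every constant approximation factor $\alpha$ and $m\ge k\ge 200\alpha^2\log m$, any sketch from which a solution can be recovered has $\Omega(m/\log m)$ bits. This holds even if the removals are fixed in advance, the objective is known, and computation is unbounded. For coverage objectives, with $m\ge k\to\infty$, we prove a bound of $m^{1-o(1)}$ bits for every $\alpha=k^{o(1)}$. In the same range and for every fixed $p$, we prove a bound of $m^{1/p-o(1)}$ bits for $p$ passes over a stream of at most $m$ insertions and $m$ removals. The exponent $1/p$ is optimal.

Some restriction on $k$ and $\alpha$ is necessary. For fixed $k$ and polynomially bounded values, we give a $3$-approximate sketch of size $\tilde O(m^{1-2^{-k}})$ against removals fixed in advance. For coverage with $\alpha\ge k^{1/2+\epsilon}$ and large $k$, we give a one-pass algorithm whose space is sublinear in the number of sets.
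\end{abstract}

\section{Introduction}
Maximizing a monotone submodular function under a budget is a standard way to select representative data, features or recommendations. When the input is too large to keep, one computes a small summary and selects from it later. In the meantime items may become unavailable, because a user dismisses them or their owner withdraws them. A line of work~\cite{MKK17,MBNTC17,KZK18,AMYZ19,FNSZ20,DFLNZ22} therefore builds summaries that remain useful after $m$ removals. For solutions of size $k$, a constant-factor approximation is possible with $\tilde O(k+m)$ items~\cite{MBNTC17,KZK18}. Avdiukhin, Mitrovi\'c, Yaroslavtsev and Zhou~\cite{AMYZ19} extended this to knapsack constraints, against an adversary who sees the summary.

These bounds are regarded as optimal, because a summary of at most $m$ items can be removed entirely. That argument assumes that the summary is a subset of the input. Suppose, for example, that $k=1$ and all items are equally good. An $\ell_0$-sampler~\cite{JST11} is a linear sketch of polylogarithmic size. After the removed items are subtracted from it, it returns a survivor, however large $m$ is, as long as the removals do not depend on its random bits. With one group of samplers per weight class, additive objectives with polynomially bounded weights need only $\tilde O(k)$ space.

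Avdiukhin et al.\ ask whether sketching methods for coverage objectives can be made robust. We study the question behind theirs: \emph{can any data structure make the cost of robustness sublinear in $m$?}

\subsection{Sketches for Robust Submodular Maximization}
Items are $b$-bit strings, and $f$ is a monotone submodular function on sets of items with $f(\emptyset)=0$. We write $f(e\mid S)=f(S\cup\{e\})-f(S)$. In a \emph{coverage function}, each item is associated with a set of points, and $f(S)$ is the number of points covered by $S$. Logarithms are in base $2$, and $\tilde O$ hides factors polynomial in $b$ and in the logarithms of the other parameters. We work with a cardinality constraint. This is a knapsack constraint with unit costs, so our lower bounds also hold under one or more knapsack constraints.

\begin{problem}[Robust sketching]
An encoder receives a set $V$ of items and produces a string of $s$ bits. A decoder receives this string and a set $E\subseteq V$ of at most $m$ removed items, each given in full. It outputs a set $Z$. Let $\OPT=\max\{f(S):S\subseteq V\setminus E,\ |S|\le k\}$. For $\alpha\ge1$, the pair is an \emph{$\alpha$-approximate $(m,k)$-sketch} if for every fixed $V$ and $E$, with probability at least $2/3$,
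\[
Z\subseteq V\setminus E,\qquad |Z|\le k,\qquad f(Z)\ge \OPT/\alpha .
\]
\end{problem}

The model is generous to the algorithm. The two sides share a random string at no charge, and the removals do not depend on it. Unless stated otherwise, both sides know $f$ and have unlimited time.

We also consider \emph{$p$-pass streaming algorithms}. Such an algorithm reads the same sequence of insertions and removals $p$ times and retains $s$ bits between updates. At the end it must output a set of survivors with the guarantee above. It too has free access to a random string. Our lower bounds concern finding a solution. We make no claim about estimating $\OPT$.

\subsection{Our Theoretical Results}
\paragraph{General objectives.}
Our first result shows that the linear dependence on $m$ is inherent.

\begin{theorem}[General objectives]\label{thm:general}
Let $m\ge k\ge200\alpha^2$. There is a monotone submodular function for which every $\alpha$-approximate $(m,k)$-sketch has
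\[
\Omega\!\left(\frac{m^{1-200\alpha^2/k}}{\alpha^8\log m}\right)
\]
bits. If also $k\ge\alpha^2\log m$, the bound is $\Omega(m/(\alpha^8\log m))$.
\end{theorem}

In all our hard instances $b=O(\log m)$ and all single items have the same value. On such instances the summaries of~\cite{MBNTC17,AMYZ19} take $\tilde O(k+m)$ bits. So for a sufficiently large constant $\alpha$ and $m\ge k\ge200\alpha^2\log m$, they are optimal among all data structures up to polylogarithmic factors. Since they tolerate an adaptive adversary, it follows that adaptivity costs almost nothing in this range.

If the encoder makes polynomially many value queries, a similar bound holds for factors up to order $k/\log m$.

\begin{theorem}[Bounded number of queries]\label{thm:queries}
Let $m\ge k$ and $1\le Q\le 2^{k/(6\alpha)}/12$. Suppose that an $(m,k)$-sketch is $\alpha$-approximate for every matroid rank function, and that its encoder accesses $f$ only through at most $Q$ value queries. Then the sketch has $\Omega(m/\alpha^3)$ bits.
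\end{theorem}

\paragraph{Coverage objectives.}
For coverage we obtain an unconditional bound, which extends to several passes.

\begin{theorem}[Coverage]\label{thm:coverage}
There is an absolute constant $C$ with the following property. Let $m\ge k$ and $\log k\ge Cp(p+\log\alpha)$. There is a coverage function for which every $\alpha$-approximate $p$-pass algorithm needs at least
\[
m^{\frac1p-\frac{C(p+\log\alpha)}{\log k}}
\]
bits on streams with at most $m$ insertions and $m$ removals. For $p=1$, the bound also holds for every $\alpha$-approximate $(m,k)$-sketch.
\end{theorem}

For $p=1$, constant $\alpha$ and $m\le\mathrm{poly}(k)$, the bound is $\Omega(m)$. For fixed $p$ and $\alpha=k^{o(1)}$ it is $m^{1/p-o(1)}$. This exponent is optimal, since $\tilde O(k\,m^{1/p})$ bits suffice for a $3$-approximation on these streams (Proposition~\ref{prop:passes}). For $p\ge2$, the hard streams interleave insertions and removals. Taking $m=2^{\log^2k}$ shows that a constant factor in $\mathrm{poly}(k,\log m)$ space requires $\Omega(\sqrt{\log k})$ passes.

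\paragraph{Sublinear sketches.}
Theorem~\ref{thm:general} gives an exponent below $1$ for fixed $k$, and Theorem~\ref{thm:coverage} does so when $\alpha$ is polynomial in $k$. Neither loss can be avoided entirely.

\begin{theorem}[Small $k$]\label{thm:small}
Suppose that every single item has value $0$ or a value in $[1,\Delta]$. There is a $3$-approximate $(m,k)$-sketch with $O(k^3m^{1-2^{-k}}\,b\log(2k\Delta))$ bits. Its encoder has offline access to $V$, and both sides use only value queries.
\end{theorem}

\begin{theorem}[Large $\alpha$]\label{thm:large}
Let $8\le\alpha\le k$. For a coverage function whose items list their points, and streams in which at most $n$ items survive, there is a one-pass $2\alpha$-approximation that uses $\tilde O(k^2(2n)^\gamma)$ bits, where $\gamma=\log(16k/\alpha)/\log(\alpha/4)$.
\end{theorem}

For $\alpha=k^\beta$, the exponent $\gamma$ tends to $(1-\beta)/\beta$, which is below $1$ when $\beta>1/2$.

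\subsection{Previous Work}
The robust summaries cited above are subsets of the input, and their sizes are compared with the counting bound. Communication lower bounds are known for insertion-only streams, but only for factors below $2$ in one pass~\cite{FNSZ20} and below $e/(e-1)$ in several passes~\cite{MV17}.

The closest result is due to Assadi and Khanna~\cite{AK18}. They prove that $p$-round distributed protocols for maximum coverage on $n$ sets need $k\cdot n^{\Omega(1/p)}$ communication to beat a factor of $k^{\Omega(1/p)}$. They transfer this to dynamic streams through the equivalence between streaming algorithms and linear sketches~\cite{LNW14,AHLW16}. That equivalence requires extremely long streams, and it fails for short ones~\cite{KP20}. Their result therefore does not bound the space in terms of the number of removals. Theorem~\ref{thm:coverage} applies to streams of length $2m$ and identifies the exponent for each fixed $p$.

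Dark and Konrad~\cite{DK20} gave a direct one-way lower bound for matchings under deletions. It is at most quadratic in the size of the solution. Khanna, Konrad and Dark~\cite{KKD25} showed that the space needed for maximal matching grows only as the square root of the number of deletions. Hajiaghayi, Mittal and Monemizadeh~\cite{HMM26} derive from matching lower bounds that, with unrestricted deletions, semi-streaming algorithms for coverage under a partition matroid need $\Omega(\log\log k)$ passes.

\section{Techniques}
The difficulty is that the decoder knows all removed items, which may be almost the whole input. To keep it from subtracting its way to a good item, many useless items must survive as well. We arrange that each good item lies in a large set $U$ of survivors, and that given $U$ it could be any of them. The encoder must then spend bits on all of $U$. This use of symmetry follows Dark and Konrad~\cite{DK20}. Our task is to design objectives for which $U$ is a large fraction of the input although almost all of $U$ is useless. The sets $U$ of different good items must also be useless \emph{together}. As in~\cite{AK18}, we achieve this by making them overlap in a common core of small value.

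For general objectives, we start from a family of sets any subfamily of which can be given low rank, following Balcan and Harvey~\cite{BH18}. We average over a random subfamily and tie each item to the event that its own set has high rank. The result is a single public function with exponentially many hiding places.

For coverage, items are codewords, and the useless survivors are the codewords that lie almost entirely in a random set of coordinate--symbol pairs. Letting a codeword cover $h$-tuples of its pairs raises a constant gap to $2^{h}$, at a cost of only $O(h/\log k)$ in the exponent of $m$.

For several passes, we nest the instance so that the removals that identify a good subinstance arrive after that subinstance. A pass elimination argument in the style of Guha and McGregor~\cite{GM08} then charges one pass to each level. With this order of updates, $p$ levels suffice against $p$ passes, which gives the exponent $1/p$.

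\section{Lower Bounds for General Objectives}\label{sec:general}
The proofs for this section are in Appendix~\ref{app:general}.

\subsection{Hiding an Item}
\begin{definition}
Let $W$ be a finite ordered set of \emph{addresses}. A \emph{scenario} is a finite-valued random variable $\omega$ that determines a set $T\subseteq W$ of surviving addresses, a hiding set $U\subseteq T$, and a target $o\in U$. It has \emph{ambiguity} $L$ if
\[
\Ex_U\sum_{e\in U}\Pr[o=e\mid U]^2\le 1/L.
\]
\end{definition}

\begin{lemma}\label{lem:hide}
Let $\omega$ have ambiguity $L$. Let $(X_e)_{e\in W}$ be i.i.d.\ finite-valued variables independent of $\omega$, and let $\Pi$ be an $s$-bit function of them. Define
\[
\Gamma=\big(\omega,\ \Pi,\ (X_e)_{e\notin U},\ (X_e)_{e\in U,\,e<o}\big).
\]
If $X'$ is a fresh copy of $X_e$, then $(\Gamma,X_o)$ and $(\Gamma,X')$ have total variation distance at most $\sqrt{s/L}$.
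\end{lemma}

The \emph{standard instance} of a scenario has domain $W\times[R]$. We call the second coordinate of an item its \emph{name}. The objective depends only on addresses, and we identify a subset of the input with its set of addresses. We draw independent uniform names $X_e$ and set
\[
V=\{(e,X_e):e\in W\},\qquad E=\{(e,X_e):e\notin T\}.
\]

\begin{lemma}\label{lem:guess}
Let $\omega$ have ambiguity $L$ and let $R=\lceil2/\delta\rceil$. Consider an $s$-bit encoder that does not depend on $\omega$, and a decoder that may know $\omega$. Suppose that on the standard instance, with probability at least $\delta$, the output is a subset of $V$ that contains $(o,X_o)$. Then $s\ge\delta^2L/4$.
\end{lemma}

Two of our scenarios plant the target in a random set.

\begin{lemma}\label{lem:plant}
Let $W$ be a family of distinct $n$-element subsets of a finite set of cells. Let $F$ contain each cell independently with probability $\rho>0$, and let $o\in W$ be uniform and independent of $F$. For $U=\{y\in W:y\subseteq F\cup o\}$, we have $\Ex_U\sum_e\Pr[o=e\mid U]^2\le1/(\rho^n|W|)$.
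\end{lemma}

\subsection{Unbounded Computation}\label{sec:unbounded}
The next lemma is a version of the construction in~\cite{BH18}. We prove it for the parameters that we need.

\begin{lemma}\label{lem:rank}
Let $r,N\ge1$ be integers and let $\kappa\ge2$ be even. Put $k_0=r^2\kappa$, $\tau=2r^2$ and $q=\lceil6\tau^2(4N)^{2/\kappa}\rceil$. There are words $a_1,\dots,a_N\in[q]^{k_0}$ whose graphs $A_i=\{(x,a_{i,x}):x\in[k_0]\}$ have the following property. For every $B\subseteq[N]$ there is a monotone submodular function $g_B$ on $[k_0]\times[q]$, with value $0$ on $\emptyset$ and $1$ on singletons, such that
\[
g_B(A_i)=k_0\ \text{ for } i\in B,\qquad g_B(A_i)\le\kappa\ \text{ for } i\notin B.
\]
\end{lemma}

For Theorem~\ref{thm:general}, we apply the lemma with
\[
r=\lceil6\alpha\rceil,\quad \kappa=2\min\Big\{\Big\lfloor \frac{k}{2r^2}\Big\rfloor,\lceil\log m\rceil\Big\},\quad c=\lfloor k/k_0\rfloor,\quad k'=ck_0,\quad N=\lfloor m/k'\rfloor .
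\]
The addresses are $W=[c]\times[k_0]\times[N]$. Let $B$ contain each index of $[N]$ independently with probability $1/r$, and define
\begin{equation}\label{eq:f}
f(S)=r\sum_{t=1}^{c}\Ex_B\Big[g_B\big(\{(x,a_{i,x}):(t,x,i)\in S,\ i\in B\}\big)\Big].
\end{equation}
The map from $S$ to the argument of $g_B$ preserves unions, so $f$ is monotone and submodular. Every singleton has value $1$.

The scenario draws $i_1,\dots,i_c\in[N]$, $t^*\in[c]$ and $x^*\in[k_0]$ uniformly and independently. It sets
\[
T=\{(t,x,i):a_{i,x}=a_{i_t,x}\},\qquad U=\{(t,x,i)\in T:x=x^*\},\qquad o=(t^*,x^*,i_{t^*}).
\]
The good items are $O=\{(t,x,i_t):t\in[c],\,x\in[k_0]\}$.

\begin{lemma}\label{lem:gap}
This scenario has ambiguity $cN/q$. Moreover $f(O)=k'$, and every $Z\subseteq T$ with $|Z|\le k$ has $f(Z)\le|Z\cap O|+3k'/r$.
\end{lemma}

\subsection{Bounded Number of Queries}\label{sec:queries}
If the encoder cannot inspect all of $f$, one hidden set of low rank suffices. Such sets are a standard tool for query lower bounds~\cite{SF11}. Let $W=[m]$, $\kappa=\lfloor k/(6\alpha)\rfloor$ and $\rho=1/(36\alpha)$. Let $F$ contain each address independently with probability $\rho$, and let $O$ be an independent uniform $k$-subset of $W$. Theorem~\ref{thm:queries} uses the matroid rank function
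\begin{equation}\label{eq:flat}
f(S)=\min\big\{k,\ \min\{|S\cap F|,\kappa\}+|S\setminus F|\big\}.
\end{equation}
The scenario has $T=F\cup O$, a uniform target $o\in O$, and $U=F\cup\{o\}$.

\section{Lower Bounds for Coverage Objectives}\label{sec:coverage}
The proofs for this section are in Appendix~\ref{app:coverage}.

\subsection{One Level}
We measure sets of points by the uniform probability measure $\mu$, which only rescales the objective.

\begin{lemma}\label{lem:level}
Let $h\ge1$ be an integer, let $k_0\ge2^{32h}$ be a power of two, and let $N\ge k_0$. There are a set $W$ of $N$ addresses, a finite set of points $\cP$, sets $S_e\subseteq\cP$ of measure $1/k_0$ for $e\in W$, and a scenario with ambiguity $N^{1-800h/\log k_0}$. The scenario also determines \emph{special} addresses $o_1,\dots,o_{k_0}\in T$, not necessarily distinct, and a \emph{core} $\cK\subseteq\cP$, such that:
\begin{enumerate}
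\item[(i)] $o=o_t$ for a uniform index $t$ that is independent of $(T,\cK,o_1,\dots,o_{k_0})$;
\item[(ii)] $\Ex\,\mu(\bigcup_tS_{o_t})\ge1/5$;
\item[(iii)] $\Ex\,\mu(\cK)\le2^{-h}$;
\item[(iv)] $\mu(S_e\setminus\cK)\le2^{-h}/k_0$ for every $e\in T$ that is not special.
\end{enumerate}
\end{lemma}

\subsection{Several Passes}
Given a scenario distribution on $W$, we define an \emph{instance of depth $j$}. It is a random stream over $W^j\times[R]$ together with a target address.

At depth $0$, the stream inserts one item with a uniform name, and this item is the target. At depth $j\ge1$, we draw a scenario and, independently for each $e\in W$, an instance $X_e$ of depth $j-1$. The stream lists the streams of the $X_e$ in the order of $W$, prefixing $e$ to the addresses of $X_e$. It ends with a block that removes every remaining item whose address begins with some $e\notin T$. The target address is $o$ followed by the target address of $X_o$. Depth $1$ gives the standard instance.

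\begin{lemma}\label{lem:passes}
Let the scenario have ambiguity $L$ and let $R=\lceil2/\delta\rceil$. Suppose that on the instance of depth $p$, a $p$-pass algorithm with $s$ bits outputs, with probability at least $\delta$, a set of inserted items that contains the target. Then $s\ge\delta^2L/(36\cdot2^p)$.
\end{lemma}

Theorem~\ref{thm:coverage} follows by letting the address $(e_1,\dots,e_p)$ cover $S_{e_1}\times\dots\times S_{e_p}\subseteq\cP^p$.

\section{Algorithms}\label{sec:algorithms}
The proofs for this section are in Appendix~\ref{app:algorithms}. We use the $\ell_0$-samplers of~\cite{JST11}. Under insertions and removals, such a sampler returns a uniform survivor, if there is one, except with probability $\eta$. It uses $\mathrm{poly}(b,\log(1/\eta))$ bits.

We also use the threshold greedy rule. Call $\theta$ \emph{correct} if $\OPT/(3k)<\theta\le2\OPT/(3k)$. Build a set $B$ by adding survivors of marginal gain at least $\theta$, until $|B|=k$ or no such survivor is left. For a correct $\theta$,
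\begin{equation}\label{eq:greedy}
f(B)\ge\min\{k\theta,\ \OPT-k\theta\}\ge\OPT/3.
\end{equation}
If all nonzero singleton values lie in $[1,\Delta]$ and $\OPT>0$, then one of $O(\log(2k\Delta))$ powers of two is correct. We try all of them.

\subsection{Small $k$}\label{sec:small}
For a threshold $\theta$, let $V_B=\{e\in V:f(e\mid B)\ge\theta\}$. Put $n_0=10km$, $n_1=10kn_0$ and $\lambda=\lfloor n_1^{2^{-k}}\rfloor$. Put also $d_j=\lambda^{2^j}$ and $s_j=\lceil n_1/d_j\rceil$. The encoder of Theorem~\ref{thm:small} builds a tree of partial solutions.
\begin{enumerate}
\item Start with $B=\emptyset$. While $|B|<k$ and $|V_B|>n_0$, add a uniform item of $V_B$ to $B$. The resulting set is the root. This step follows~\cite{KZK18}.
\item At a node $B$ of depth $j$ with $|B|<k$, store $|V_B|$ and the first $s_j$ power sums of the items of $V_B$, modulo a prime in $(2^b,2^{b+1}]$.
\item If $V_B\ne\emptyset$, give this node $d_j$ children $B\cup\{a\}$, where the items $a\in V_B$ are uniform and independent.
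\end{enumerate}
If few items of $V_B$ survive, the decoder recovers all of them from the power sums, as in set reconciliation~\cite{MTZ03}. If many survive, some child is likely to survive too.

\subsection{Large $\alpha$}\label{sec:large}
For a guess $\tau$ of $\OPT$, a \emph{layer} contains each point independently with probability $\alpha/(2\tau)$. A \emph{filter} consists of $t=\lceil\log(2n)/\log(\alpha/4)\rceil$ independent layers, and it accepts the sets that meet all of them. Similar filters are used in set similarity search~\cite{CP17}.

The algorithm of Theorem~\ref{thm:large} keeps $k$ independent groups of $O((16k/\alpha)^t\log k)$ filters, with one $\ell_0$-sampler for the sets accepted by each filter. After the stream it runs $k$ greedy steps. Step $i$ adds the best set sampled by group $i$.

\subsection{Several Passes}
For completeness, we record the upper bound that matches the exponent in Theorem~\ref{thm:coverage}. It is the sample-and-prune method of~\cite{KMVV15}, run with $\ell_0$-samplers.

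\begin{proposition}\label{prop:passes}
Suppose that all nonzero singleton values lie in $[1,\Delta]$ and at most $n$ items survive. Then $p$ passes and $\tilde O(kn^{1/p})$ bits suffice for a $3$-approximation.
\end{proposition}

\section{Conclusion}
For constant approximation factors and $m\ge k$, with $k$ at least a sufficiently large multiple of $\log m$, no sketch improves on storing items by more than polylogarithmic factors. For coverage, the space needed by a fixed number $p$ of passes has exponent $1/p$ as $k$ grows.

Several gaps remain. For fixed $k$, the exponent of $m$ lies between $1-O(1/k)$ and $1-2^{-k}$. For coverage with $\alpha=k^\beta$ and $0<\beta<1/2$, we do not know the exponent. For $p\ge2$, our bounds do not determine the dependence on $k$.

\begin{thebibliography}{99}\small
\bibitem{AHLW16} Y.~Ai, W.~Hu, Y.~Li, D.~Woodruff. New characterizations in turnstile streams with applications. CCC 2016.
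\bibitem{AK18} S.~Assadi, S.~Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. SODA 2018.
\bibitem{AMYZ19} D.~Avdiukhin, S.~Mitrovi\'c, G.~Yaroslavtsev, S.~Zhou. Adversarially robust submodular maximization under knapsack constraints. KDD 2019.
\bibitem{BH18} M.-F.~Balcan, N.~Harvey. Submodular functions: learnability, structure, and optimization. SIAM J.\ Comput., 2018.
\bibitem{CP17} T.~Christiani, R.~Pagh. Set similarity search beyond MinHash. STOC 2017.
\bibitem{DK20} J.~Dark, C.~Konrad. Optimal lower bounds for matching and vertex cover in dynamic graph streams. CCC 2020.
\bibitem{DFLNZ22} P.~D\"utting, F.~Fusco, S.~Lattanzi, A.~Norouzi-Fard, M.~Zadimoghaddam. Deletion robust submodular maximization over matroids. ICML 2022.
\bibitem{FNSZ20} M.~Feldman, A.~Norouzi-Fard, O.~Svensson, R.~Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC 2020.
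\bibitem{GM08} S.~Guha, A.~McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. ICALP 2008.
\bibitem{HMM26} M.~Hajiaghayi, D.~Mittal, M.~Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.
\bibitem{JST11} H.~Jowhari, M.~Sa\u{g}lam, G.~Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS 2011.
\bibitem{KP20} J.~Kallaugher, E.~Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.
\bibitem{KZK18} E.~Kazemi, M.~Zadimoghaddam, A.~Karbasi. Scalable deletion-robust submodular maximization: data summarization with privacy and fairness constraints. ICML 2018.
\bibitem{KKD25} S.~Khanna, C.~Konrad, J.~Dark. Streaming maximal matching with bounded deletions. ICALP 2025.
\bibitem{KMVV15} R.~Kumar, B.~Moseley, S.~Vassilvitskii, A.~Vattani. Fast greedy algorithms in MapReduce and streaming. ACM Trans.\ Parallel Comput., 2015.
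\bibitem{LNW14} Y.~Li, H.~Nguyen, D.~Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
\bibitem{MV17} A.~McGregor, H.~Vu. Better streaming algorithms for the maximum coverage problem. ICDT 2017.
\bibitem{MTZ03} Y.~Minsky, A.~Trachtenberg, R.~Zippel. Set reconciliation with nearly optimal communication complexity. IEEE Trans.\ Inf.\ Theory, 2003.
\bibitem{MKK17} B.~Mirzasoleiman, A.~Karbasi, A.~Krause. Deletion-robust submodular maximization: data summarization with ``the right to be forgotten''. ICML 2017.
\bibitem{MBNTC17} S.~Mitrovi\'c, I.~Bogunovic, A.~Norouzi-Fard, J.~Tarnawski, V.~Cevher. Streaming robust submodular maximization: a partitioned thresholding approach. NIPS 2017.
\bibitem{SF11} Z.~Svitkina, L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J.\ Comput., 2011.
\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:general}}\label{app:general}

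\begin{proof}[Proof of Lemma~\ref{lem:hide}]
For a fixed set $U$ and $e\in U$, let
\[
\iota(U,e)=I\big(\Pi;X_e\bigm|(X_y)_{y\notin U},\,(X_y)_{y\in U,\,y<e}\big).
\]
The chain rule gives $\sum_{e\in U}\iota(U,e)\le H(\Pi)\le s$. Condition on a value of $\omega$. This does not change the law of the variables $X_e$. As they are independent, the mutual information between $\Gamma$ and $X_o$ is then $\iota(U,o)$. By Pinsker's inequality, the conditional distance is at most $\sqrt{\iota(U,o)}$. Averaging over $\omega$, and applying the Cauchy--Schwarz and Jensen inequalities, bounds the distance by
\[
\Ex_U\sum_{e\in U}\Pr[o=e\mid U]\sqrt{\iota(U,e)}\le\Ex_U\sqrt{s\sum_{e\in U}\Pr[o=e\mid U]^2}\le\sqrt{s/L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Fix the shared random string so that the success probability is still at least $\delta$, and let $\Pi$ be the sketch. Since $U\subseteq T$, the set $E$ is determined by $\Gamma$, and so is the output. Guess that $X_o$ is the least name that the output lists at address $o$, guessing arbitrarily if there is none. The guess is right with probability at least $\delta$. It equals a fresh name with probability $1/R\le\delta/2$. Lemma~\ref{lem:hide} gives $\delta/2\le\sqrt{s/L}$.
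\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
For a set of cells $P$ and $y\in W$ with $y\subseteq P$,
\[
\Pr[o=y,\ F\cup o=P]=\frac{\Pr[F\setminus y=P\setminus y]}{|W|}=\frac{\Pr[F=P]}{\rho^n|W|}.
\]
This does not depend on $y$. Hence $o$ is uniform on $U$ given $F\cup o$, and therefore also given $U$. The quantity in the lemma is thus $\Ex[1/|U|]$. For each $P$, the $|U|$ choices of $y$ together contribute at most $\Pr[F=P]/(\rho^n|W|)$ to it. Sum over $P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Write $A_J=\bigcup_{i\in J}A_i$. We first choose the words so that
\begin{equation}\label{eq:expand}
|A_J|\ge(k_0-\kappa/2)|J|\qquad\text{whenever }|J|\le2\tau.
\end{equation}
Pick all symbols uniformly and independently. Fix $J$ of size $j\le2\tau$, and expose the $jk_0$ pairs of its graphs one at a time. Each repeats an earlier pair with conditional probability at most $2\tau/q$. Since $2k_0/\kappa=\tau$, the probability of at least $\kappa j/2$ repeats is at most
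\[
\binom{jk_0}{\kappa j/2}\Big(\frac{2\tau}{q}\Big)^{\kappa j/2}\le\Big(\frac{6\tau^2}{q}\Big)^{\kappa j/2}\le(4N)^{-j}.
\]
The sum over all nonempty $J$ is at most $\sum_{j\ge1}4^{-j}<1$. So words satisfying \eqref{eq:expand} exist.

Now define
\[
\phi(S,J)=|S\cup A_J|-(k_0-\kappa)|J|,\qquad g_B(S)=\min\Big\{k_0,\ \min_{J\subseteq[N]\setminus B,\ |J|\le\tau}\phi(S,J)\Big\}.
\]
The function $g_B$ is monotone. By \eqref{eq:expand}, $\phi(S,J)\ge\kappa|J|/2$ whenever $|J|\le2\tau$. As $\phi(S,\emptyset)=|S|$, the function $g_B$ has value $0$ on $\emptyset$ and $1$ on singletons.

For submodularity, take sets $S$ and $S'$. If one of them has value $k_0$, the submodular inequality follows from monotonicity. Otherwise, let $J$ and $J'$ attain their minima. Since $\phi$ is a coverage function of the pair $(S,J)$ minus a modular function,
\[
g_B(S)+g_B(S')\ge\phi(S\cup S',J\cup J')+\phi(S\cap S',J\cap J').
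\]
The last term is at least $g_B(S\cap S')$. If $|J\cup J'|\le\tau$, the first term on the right is at least $g_B(S\cup S')$ by definition. If $\tau<|J\cup J'|\le2\tau$, it is at least $\kappa\tau/2=k_0\ge g_B(S\cup S')$.

For $i\notin B$, the choice $J=\{i\}$ gives $g_B(A_i)\le\kappa$. For $i\in B$, we have $\phi(A_i,\emptyset)=k_0$. For any other admissible $J$, applying \eqref{eq:expand} to $J\cup\{i\}$ gives
\[
\phi(A_i,J)\ge k_0+\kappa|J|-\kappa(|J|+1)/2\ge k_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The set $U$ determines $x^*$ and, for each $t$, the class $U_t=\{i:a_{i,x^*}=a_{i_t,x^*}\}$. Given $U$, the index $t^*$ is uniform and $i_{t^*}$ is uniform in $U_{t^*}$. For each $x^*$ there are at most $q$ classes, so $\Ex[1/|U_t|]\le q/N$. The quantity that defines ambiguity is therefore $\Ex[1/(c|U_{t^*}|)]\le q/(cN)$.

For $S=O$, the $t$-th term of \eqref{eq:f} has value $k_0$ if $i_t\in B$, and $0$ otherwise. Hence $f(O)=ck_0=k'$.

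Now let $Z\subseteq T$, and let $Z_t$ be its part with first coordinate $t$. In the $t$-th term, the argument of $g_B$ is a subset of $A_{i_t}$. If $i_t\notin B$, its value is at most $\kappa$. If $i_t\in B$, its value is at most the number of addresses $(t,x,i)\in Z_t$ with $i\in B$. The expectation is thus at most $\kappa+|Z_t\cap O|/r+|Z_t\setminus O|/r^2$. Summing over $t$, and using $rc\kappa=k'/r$ and $k\le2k'$,
\[
f(Z)\le rc\kappa+|Z\cap O|+k/r\le|Z\cap O|+3k'/r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $r\le7\alpha$, so $k\ge2r^2$. Hence $\kappa\ge2$, $k_0\le k$ and $c,N\ge1$. Also $m/2\le|W|\le m$, so at most $m$ items are removed.

Run the sketch on the standard instance with $\delta=1/(3\alpha)$. When it succeeds, Lemma~\ref{lem:gap} gives $|Z\cap O|\ge k'/\alpha-3k'/r\ge k'/(2\alpha)$. Given the input and $O$, the target is uniform in $O$. So with probability at least $\frac23\cdot\frac1{2\alpha}=\delta$, the output is valid and contains the target. By Lemma~\ref{lem:guess},
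\[
s\ge\frac{cN}{36\alpha^2q}\ge\frac{m}{72\alpha^2k_0q}.
\]
Here $k_0=O(\alpha^2\log m)$. If $\kappa=2\lceil\log m\rceil$, then $(4N)^{2/\kappa}\le8$. Otherwise $\kappa\ge k/(2r^2)$, and $(4N)^{2/\kappa}\le4m^{4r^2/k}$. In both cases $q=O(\alpha^4m^{200\alpha^2/k})$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Use the standard instance for the scenario of Section~\ref{sec:queries}, with $\delta=1/(3\alpha)$. By Lemma~\ref{lem:plant} with $n=1$, the scenario has ambiguity $\rho m$.

Let $\Pi_0$ be the sketch that the encoder produces when its queries are answered by $f_0(S)=\min\{k,|S|\}$. This run is independent of the scenario. For each of its queries $S$, fix a subset of $\min\{k,|S|\}$ addresses of $S$. If this subset meets $F$ in at most $\kappa$ addresses, then the function $f$ in \eqref{eq:flat} agrees with $f_0$ on $S$. The two therefore differ on $S$ with probability at most
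\[
\binom{k}{\kappa+1}\rho^{\kappa+1}\le\Big(\frac{3k\rho}{\kappa+1}\Big)^{\kappa+1}\le2^{-k/(6\alpha)}.
\]
By a union bound, the true sketch equals $\Pi_0$ with probability at least $11/12$.

Let $G$ be the event that the true run succeeds and its sketch equals $\Pi_0$. Every $Z\subseteq T$ has $f(Z)\le\kappa+|Z\cap O|$. Also $\OPT\le k$, and $\Ex[\OPT]\ge\Ex|O\setminus F|\ge0.97k$. The true run succeeds with probability at least $2/3$ on each input, so
\[
\Ex\big[|Z\cap O|\cdot\mathbf 1_G\big]\ge\frac{k}{\alpha}\Big(\frac23\cdot0.97-\frac1{12}\Big)-\kappa\ge\frac{k}{3\alpha}.
\]
Thus the decoder, given $\Pi_0$ and $f$, outputs a valid set containing the target with probability at least $\delta$. Lemma~\ref{lem:guess} gives $s\ge\rho m/(36\alpha^2)$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:coverage}}\label{app:coverage}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
\emph{The set system.}
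Let $\ell=\lfloor(\log k_0)/h\rfloor\ge32$, and write $k_0=q_1\cdots q_h$ with integers $q_a\ge2^\ell$. Put $D=\lceil96\log N/(h\ell)\rceil$ and $n=hD$. Since $h\ell\le\log N$, we have $96\log N\le n\ell\le97\log N$.

A \emph{cell} in block $a\in[h]$ is a triple $(a,i,v)$ with $i\in[D]$ and $v\in[q_a]$. A \emph{word} is a set of $n$ cells, one for each pair $(a,i)$. A \emph{point} is an $h$-tuple of cells, one from each block. The word $e$ covers the set $S_e$ of points all of whose cells lie in $e$. Then $\mu(S_e)=1/k_0$.

Choose $N$ words uniformly and independently. Two given ones share at least $n/16$ cells with probability at most $2^n2^{-\ell n/16}\le2^{-\ell n/32}\le N^{-3}$. Let $\chi$ be the average of $\mu(S_e\cap S_y)$ over all $N^2$ ordered pairs of chosen words. Its expectation is at most $1/(Nk_0)+1/k_0^2\le2/k_0^2$. By a union bound and Markov's inequality, there is a family $W$ of $N$ words in which any two share fewer than $n/16$ cells and $\chi\le4/k_0^2$. Fix such a family.

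\emph{The scenario.}
Let $F$ contain each cell independently with probability $1/16$. Independently, draw $o_1,\dots,o_{k_0}\in W$ and $t\in[k_0]$ uniformly. Put
\[
U_j=\{y\in W:y\subseteq F\cup o_j\},\qquad T=\bigcup_jU_j,\qquad U=U_t,\qquad o=o_t.
\]
The core $\cK$ consists of the points with more than $h/2$ cells in $F$. Property (i) is immediate. By Lemma~\ref{lem:plant}, the scenario has ambiguity $N/16^n$, and $16^n\le N^{388/\ell}\le N^{800h/\log k_0}$.

For (ii), let $\xi$ count the indices $j$ for which $S_{o_j}$ contains a uniform point. Then $\Ex\xi=1$ and $\Ex\xi^2\le1+k_0^2\chi\le5$. Hence $\Pr[\xi>0]\ge(\Ex\xi)^2/\Ex\xi^2\ge1/5$.

For (iii), a fixed point lies in $\cK$ with probability at most $2^h16^{-h/2}=2^{-h}$.

For (iv), let $e\in U_j$ with $e\ne o_j$. Every cell of $e$ outside $F$ lies in $o_j$, so there are fewer than $n/16$ such cells. Let $\beta_a$ be the fraction of the cells of $e$ in block $a$ that lie outside $F$. Then $\sum_a\beta_a\le h/16$. A uniform point of $S_e$ has independent cells. If $\zeta$ of them lie outside $F$, then Markov's inequality and the AM--GM inequality give
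\[
\Pr[\zeta\ge h/2]\le\frac{\Ex\,16^{\zeta}}{4^h}=\frac{\prod_a(1+15\beta_a)}{4^h}\le\frac{(31/16)^h}{4^h}\le2^{-h}.
\]
The points of $S_e$ outside $\cK$ are exactly those with $\zeta\ge h/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:passes}]
Consider $j$-pass algorithms with $s$ bits that are told the target address after their last pass. Their transitions may depend on the pass number and on the random string, and the end of each pass is announced to them. Let $w_j(s)$ be the best probability with which such an algorithm outputs the name of the target in the instance of depth $j$. Clearly $w_0(s)=1/R$. We show that
\begin{equation}\label{eq:eliminate}
w_j(s)\le w_{j-1}(2s)+\sqrt{s/L}.
\end{equation}
This gives $\delta\le w_p(s)\le1/R+\sum_{i<p}\sqrt{2^is/L}\le\delta/2+3\sqrt{2^ps/L}$, which proves the lemma.

Fix an algorithm $\mathcal A$ for depth $j$. By averaging we may take it to be deterministic. Regard each subinstance $X_e$ as including its own scenarios and target. Let $\Pi$ be the state of $\mathcal A$ in its first pass just before the final block of removals, and let $\Gamma$ be as in Lemma~\ref{lem:hide}. Then $\Gamma$ determines all subinstances that precede $X_o$. It also determines the final block, because $W\setminus T\subseteq W\setminus U$. Hence it determines the state of $\mathcal A$ at the end of the first pass.

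Call the subinstances $X_e$ with $e\in U$ and $e>o$ \emph{missing}. Let $\Lambda$ be the state of $\mathcal A$ just after it reads $X_o$ in the first pass. Given $(\Gamma,X_o)$, the missing subinstances have their product law, conditioned on the event that the subinstances after $X_o$ take $\mathcal A$ from $\Lambda$ to $\Pi$. This law depends only on $(\Gamma,\Lambda)$. Call it $\mathcal D(\Gamma,\Lambda)$, and define it arbitrarily if the event is impossible.

We build an algorithm $\mathcal A'$ for an instance $X'$ of depth $j-1$. Its random string contains a sample of $\Gamma$ and, for each possible value of $\Lambda$, a sample from $\mathcal D(\Gamma,\Lambda)$. It simulates $\mathcal A$ with $X'$ in place of $X_o$.
\begin{itemize}
\item If $j=1$, then $\Gamma$ determines the final state of $\mathcal A$, and no pass is needed.
\item If $j\ge2$, then $\Gamma$ determines the states in which $\mathcal A$ reaches $X_o$ in its first two passes. In its own first pass, $\mathcal A'$ continues both of these passes side by side. At the end of $X'$ it knows $\Lambda$, which fixes the missing subinstances, and it completes the second pass of $\mathcal A$. It retains $\Lambda$ and simulates each further pass of $\mathcal A$ with one pass of its own.
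\end{itemize}
Finally, $\mathcal A'$ prefixes $o$ to its target address and returns the answer of $\mathcal A$. It makes $j-1$ passes and retains $2s$ bits. If $(\Gamma,X')$ had the law of $(\Gamma,X_o)$, the simulation would reproduce the run of $\mathcal A$ on the instance of depth $j$ exactly. Lemma~\ref{lem:hide} now gives \eqref{eq:eliminate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Let $k_0$ be the largest power of two that is at most $k^{1/p}$, so that $k_0^p\le k\le2^pk_0^p$. Put
\[
N=\lfloor m^{1/p}\rfloor\ge k_0,\qquad h=\lceil\log(6\cdot10^p\alpha)\rceil\le7(p+\log\alpha),\qquad\delta=\frac{5^{-p}}{3\alpha}.
\]
For large $C$ we have $\log k_0\ge(\log k)/(2p)\ge32h$, so Lemma~\ref{lem:level} applies. Take the instance of depth $p$ for its scenario. It has $N^p\le m$ insertions and no more removals. For $v=(e_1,\dots,e_j)$, let $S_v=S_{e_1}\times\dots\times S_{e_j}$. A full address $v\in W^p$ covers $S_v$, and $f$ is the measure covered in $\cP^p$.

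View the addresses as the leaves of a tree. Each internal node $v$ has its own independent scenario, with core $\cK_v$. A leaf survives exactly if every step on its path goes to a surviving address of the current node. Call a node \emph{special} if every step on its path goes to a special address. Let $O$ be the set of special leaves. All of them survive, and $|O|\le k_0^p\le k$.

\emph{The optimum is large.}
Let $\pi(u)$ be the probability that the special sets of one scenario cover $u\in\cP$. We claim that $O$ covers $(u_1,\dots,u_p)$ with probability at least $\prod_j\pi(u_j)$. Indeed, with probability $\pi(u_1)$ some special child of the root covers $u_1$. Take the first such child. Its subinstance is independent of the scenario at the root, so the claim follows by induction. Averaging over points and using (ii) gives $\Ex f(O)\ge5^{-p}$.

\emph{The other survivors are of little use.}
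Let $\cK^*$ be the union of the sets $S_v\times\cK_v\times\cP^{p-j-1}$ over all $j<p$ and all special nodes $v$ of depth $j$. There are at most $k_0^j$ such nodes, each with $\mu(S_v)=k_0^{-j}$. The core $\cK_v$ is independent of whether $v$ is special. So (iii) gives $\Ex\,\mu(\cK^*)\le p2^{-h}$.

Take a surviving leaf outside $O$, and apply (iv) at its deepest special ancestor. The leaf covers measure at most $2^{-h}k_0^{-p}$ outside $\cK^*$. Hence every set $Z$ of at most $k$ survivors satisfies
\[
f(Z)\le\mu(\cK^*)+2^{p-h}+|Z\cap O|\,k_0^{-p}.
\]

\emph{The target is found.}
By (i), given the stream and all special addresses, each leaf of $O$ is the target with probability at least $k_0^{-p}$. The algorithm succeeds with probability at least $2/3$ on each input, and then $f(Z)\ge f(O)/\alpha$. Its output is therefore valid and contains the target with probability at least
\[
\frac23\cdot\frac{5^{-p}}{\alpha}-(p+2^p)2^{-h}\ge\delta.
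\]
Lemma~\ref{lem:passes} gives $s\ge\delta^2L/(36\cdot2^p)$. For sketches with $p=1$, Lemma~\ref{lem:guess} gives the same bound. Here
\[
L=N^{1-800h/\log k_0}\ge\tfrac12\,m^{1/p-1600h/\log k}.
\]
The remaining factor is $\delta^2/(72\cdot2^p)\ge2^{-16(p+\log\alpha)}$. Since $m\ge k$, it is at least $m^{-16(p+\log\alpha)/\log k}$. This proves the theorem.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:algorithms}}\label{app:algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
For each threshold, the decoder starts at the root and gives up if the root meets $E$. At a node $B$ of depth $j$, it stops if $|B|=k$. Otherwise it computes $E\cap V_B$ by value queries and subtracts these items from the stored count and power sums.

If at most $s_j$ items of $V_B$ survive, Newton's identities give the polynomial whose roots are these items, so the decoder recovers all of them. By submodularity, no item outside $V_B$ can later have gain at least $\theta$. The decoder can therefore finish the threshold greedy rule. If more than $s_j$ items survive, it moves to the first child whose new item survives, and gives up if there is none. It returns the best solution over all thresholds.

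Consider a correct threshold. Each item of the root lies in $E$ with probability at most $m/n_0$, so the root avoids $E$ with probability at least $9/10$. Every node with $|B|<k$ has $|V_B|\le n_0$. If more than $s_j$ of these items survive, each child survives with probability at least $s_j/n_0\ge10k/d_j$. All children then fail with probability at most $\exp(-10k)$. The total failure probability is at most $1/10+k\exp(-10k)<1/3$. On success, \eqref{eq:greedy} applies.

The tree has depth at most $k$, with at most $\lambda^{2^j-1}\le n_1/\lambda$ nodes at depth $j$. The power sums at depth $j$ number at most $\lambda^{2^j-1}(n_1/\lambda^{2^j}+1)\le2n_1/\lambda$. Each node other than the root stores only its new item and its count in addition. One tree thus takes $O(kn_1/\lambda)=O(k^3m^{1-2^{-k}})$ words of $O(b)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We try all powers of two $\tau\ge\alpha$ up to the number of points, and keep one more sampler for the nonempty sets. That sampler suffices if $\OPT<2\alpha$. Otherwise, consider the guess with $\OPT/2<\tau\le\OPT$.

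Suppose that before some step the covered set $P$ has $|P|<\tau/\alpha$. Then some survivor $S^*$ has $|S^*\setminus P|\ge\tau/(2k)$. Call a survivor $S$ \emph{light} if $|S\setminus P|<\tau/(\alpha k)$. The filters of this step are independent of $P$.

A layer misses $P$ with probability at least $1/2$. Independently, it meets $S^*\setminus P$ with probability at least $1-\exp(-\alpha/(4k))\ge\alpha/(8k)$. Conditioned on both events, it meets a given light set with probability at most
\[
\frac{\alpha}{2\tau}\cdot\frac{\tau}{\alpha k}\cdot\frac{8k}{\alpha}=\frac4\alpha.
\]
Since $n(4/\alpha)^t\le1/2$, a filter accepts $S^*$ and no light set with probability at least $\frac12(\alpha/(16k))^t$. So with probability at least $1-1/(10k)$, some sampler of the group returns a set that is not light. If this happens at every step with $|P|<\tau/\alpha$, then after $k$ steps $|P|\ge\tau/\alpha>\OPT/(2\alpha)$. The space bound follows from $(16k/\alpha)^t\le2k(2n)^\gamma$.
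\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:passes}]
For each threshold $\theta$, maintain a set $B$, initially empty. The \emph{candidates} of $B$ are the survivors with $f(e\mid B)\ge\theta$. In each pass, draw $t=\lceil(k+1)n^{1/p}\ln(10p(n+1))\rceil$ independent uniform candidates with $\ell_0$-samplers. Then scan the samples and add each one whose gain is still at least $\theta$, stopping if $|B|=k$.

Let $B'$ be the result. If $|B'|<k$, then no sample is a candidate of $B'$. Consider a fixed set $B'\supseteq B$ that retains at least an $n^{-1/p}$ fraction of the candidates of $B$. All samples miss its candidates with probability at most $\exp(-tn^{-1/p})$. There are at most $(n+1)^k$ possible sets $B'$. So except with probability $1/(10p)$, either $|B'|=k$ or less than an $n^{-1/p}$ fraction of the candidates remain. After $p$ passes, either $|B|=k$ or no candidate remains, and \eqref{eq:greedy} applies.
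\end{proof}

\end{document}
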